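\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Sharp sampling thresholds for injectivity and noise-free recovery\\ in slightly perturbed fan-beam x-ray CT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many fan-beam rays determine a sparse or piecewise constant pixel image? We answer this asymptotically for noise-free data in the line-intersection model, with the number of rays proportional to the number $n$ of pixels. The scanner is equi-angular, except that the angle and detector offset of each view are randomly displaced by an arbitrarily small fixed fraction of the sampling step. For image subspaces that are independent of the displacements and have a limiting density of degrees of freedom, we compute the asymptotic nullity of the system matrix and prove a sharp threshold for exact injectivity. With high probability, $(1+o(1))n$ rays give full column rank, and $(1+o(1))k$ rays make a random image with $k$ spikes the unique sparsest solution, for $k$ proportional to $n$. For the rank conditions in total variation uniqueness tests, the threshold is set by the density of constant regions. The results do not concern conditioning or the location of the convex phase transitions.
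\end{abstract}

\section{Introduction}

Sparsity-exploiting reconstruction is used in computed tomography (CT) to reduce the number of projection views. Numerical studies show a stable relation between the sparsity of an image and the number of views needed to recover it \cite{JKL,JS,KP}. The standard results of compressed sensing do not explain this relation, since CT matrices are very sparse and their entries are fixed by a few geometric parameters.

J\o rgensen, Kruschel and Lorenz \cite{JKL} measured the relation by uniqueness tests for $\ell^1$-minimization (L1) and for anisotropic and isotropic total variation (ATV, ITV). Each test has two parts. One searches for a dual certificate. The other checks that the system matrix $\A$ is injective on a subspace attached to the image. Their scale of undersampling also rests on injectivity: for $64\times64$ arrays they find that $\A$ has full column rank as soon as it has more rows than columns. Whether these two notions of full sampling agree in general was left open, for a closely related geometry, in \cite{JSP}.

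Injectivity limits every reconstruction method. For Gaussian measurements it is a matter of counting dimensions, which leads to the optimal rate of one measurement per degree of freedom \cite{WV}; see \cite{NDEG} for gradient-sparse models. In tomography the count can fail. For line sums in lattice directions the kernel and the dependencies among the data are described algebraically in \cite{Katz,HT}. Average-case recovery for a few lattice directions is studied in \cite{PS,DPSS}, in part with individually perturbed matrix entries. Alberti et al.\ \cite{AFST} prove stable recovery, also for fan beams, but use a continuous detector and a number of \emph{views} at least proportional to the sparsity. The recent criterion of Chen et al.\ \cite{Chen} for Gaussian phase transitions needs a flatness bound on the row-space projection that has not been established for CT. We know of no sharp sampling theorem for the fan-beam matrices used in the experiments.

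The present work proves such a theorem for the geometry of \cite{JKL}, after an arbitrarily small relative perturbation of each view as a whole. Theorem~\ref{thm:main} says that, to leading order, injectivity has only one obstruction: a part of the image that holds more unknowns than there are rays through it. For noise-free data and large images, with $m$ rays, $n$ pixels and $m/n\to\mu$, this gives the following thresholds.
\begin{itemize}
\item Full column rank sets in at $\mu=1$.
\item Random spike images of relative sparsity $\kappa$ are recovered by $\ell^0$-minimization if $\mu>\kappa$, and by no method if $\mu<\kappa$. If the support is a central disk instead, the threshold is of order $\sqrt\kappa$.
\item For the truncated-uniform images of \cite{JKL}, the rank conditions of the ATV and ITV tests set in at one ray per constant region. If the regions are given continuously distributed values, the ATV threshold is also the exact limit for recovery with unknown edges.
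\end{itemize}
The decoders that attain these limits are exhaustive searches.

The difficulty is that the $2N$ rays of a view of an $N\times N$ array share two random numbers, so the rows cannot be treated as independent or generic. We use the fact that a row changes its analytic expression when the ray crosses a pixel corner. Comparing many nearby detector positions turns dependencies among rays into dependencies among corners. We bound the latter with the rescaling of Barthe \cite{Barthe} and Forster \cite{Forster}, a tool also used for locally correctable codes in \cite{DSW}.

Section~\ref{sec:model} defines the scanner and the image models, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:one} estimates the rank of one view and Section~\ref{sec:all} combines the views. Section~\ref{sec:classes} treats the image classes, and Section~\ref{sec:concl} discusses what remains open.

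\section{Sparse image models for computed tomography}\label{sec:model}

\subsection{Imaging model}

We identify the plane with $\mathbb C$. From an $N\times N$ array of unit pixels centered at $0$ we keep the $n\sim\pi N^2/4$ pixels with centers in the inscribed disk. The map $z\mapsto\tilde z=2z/N$ takes this disk to the closed unit disk $\DD$. Integrals over subsets of $\DD$ refer to area divided by $\pi$.

Fix a half fan angle $0<\gamma\le\arcsin(1/4)$. This includes the value $2\gamma=28.07^\circ$ of \cite{JKL}. For a source at $2Ne^{\mathrm i\beta}$, the fan angle and the detector coordinate of a point $z$ are
\[
\varphi_\beta(z)=\arg\Big(1-\frac{ze^{-\mathrm i\beta}}{2N}\Big),\qquad u_\beta(z)=\frac N\gamma\,\varphi_\beta(z).
\]
The view $(\beta,t)$ consists of the $2N$ rays $u_\beta=l+t$, $l=-N,\dots,N-1$. Its matrix $\A_{\beta,t}\in\RR^{2N\times n}$ contains the lengths of intersection of rays and pixels.

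Fix a tolerance $0<\varepsilon\le1$. The system matrix $\A$ is obtained by stacking the $V$ views
\begin{equation}\label{eq:views}
\beta_i=\frac{2\pi(i+\xi_i)}V,\qquad t_i=\frac12+\xi_i',\qquad i=0,\dots,V-1,
\end{equation}
where all $\xi_i,\xi_i'$ are independent and uniform on $[-\varepsilon/2,\varepsilon/2]$. It has $m=2NV$ rows. Throughout, $N\to\infty$ and $m/n\to\mu\in(0,\infty)$.

Let $\nu$ be the law of a ray with $(\beta,\varphi)$ uniform on $[0,2\pi)\times[-\gamma,\gamma]$, regarded as a line in the rescaled plane. It has a bounded density in the usual angle and offset coordinates for lines. The empirical distribution of the rays of $\A$ converges weakly to $\nu$, uniformly over the perturbations.

Unless stated otherwise, constants $c,C>0$ depend only on $\gamma,\varepsilon,\mu$, and $N$ is sufficiently large. ``With high probability'' means with probability tending to one.

\subsection{Image subspaces and their densities}\label{sec:dens}

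The tests in \cite{JKL} require $U\cap\ker\A=\{0\}$ for a subspace $U$ that depends on the image $x$. For L1, it consists of the images that vanish where $x$ does. For ATV, it consists of the images whose finite differences vanish where those of $x$ do, with Neumann boundary conditions. For ITV the same is required of the discrete gradient vectors. In each case $U$ is spanned by the indicator vectors of disjoint, edge-connected sets of pixels. We call these sets \emph{regions}.

For any subspace $U\subset\RR^n$, let $U(\Omega)$ consist of the images in $U$ that vanish on all pixels with rescaled center outside $\Omega$. A sequence $U_N$ has \emph{density} $d:\DD\to[0,1]$ if
\begin{equation}\label{eq:density}
\frac{\dim U_N(\Omega)}n\longrightarrow\int_{\Omega\cap\DD}d
\end{equation}
for every finite union $\Omega$ of half-open dyadic squares. We extend $d$ by zero.

If $U_N$ is spanned by regions, give a pixel in a region $R$ the weight $1/|R|$, and any other pixel the weight $0$. Only $O(N)$ regions cross the boundary of $\Omega$, so $\dim U_N(\Omega)$ is the total weight in $\Omega$ up to $O(N)$. Thus $d$ is the weak limit of the weights. In particular, the subspaces in the three tests always have a density along a subsequence.

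\section{Necessary and sufficient sampling for injectivity}\label{sec:main}

Let $L(E)$ be the set of lines that meet $E$. Define
\[
\Psi_d(\mu)=\sup_E\Big(\int_Ed-\mu\,\nu(L(E))\Big),\qquad
\mu^*(d)=\sup_E\frac{\int_Ed}{\nu(L(E))}.
\]
Both suprema are over compact $E\subset\DD$. The empty set is allowed in the first, and $E$ has positive area in the second. Then $\Psi_d(\mu)=0$ exactly when $\mu\ge\mu^*(d)$.

\begin{theorem}\label{thm:main}
Let $\A$ be given by \eqref{eq:views} with any fixed $\varepsilon\in(0,1]$, and let $U_N\subset\RR^n$ be deterministic subspaces with density $d$.
\begin{enumerate}
\item[(a)] The ratio $\dim(U_N\cap\ker\A)/n$ converges in probability to $\Psi_d(\mu)$.
\item[(b)] If $\mu<\mu^*(d)$, then for large $N$ no realization of $\A$ is injective on $U_N$.
\item[(c)] If $\mu>\mu^*(d)$, then for large $N$ the matrix $\A$ is injective on $U_N$ with probability at least $1-\exp(-cN^{1/3})$, where $c$ may also depend on $d$. With the same probability bound it is injective on all the spaces $U_N+\RR g$, for $g$ in any prescribed set of at most $\exp(N^{1/4})$ images.
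\end{enumerate}
\end{theorem}

The formula for $\Psi_d$ is a continuous form of the deficiency in Hall's matching theorem. It does not involve $\varepsilon$. The lower bound on the nullity is a counting argument, and the work lies in the upper bound and in (c). We first evaluate the threshold for radial densities.

\begin{lemma}\label{lem:radial}
Let $d$ be radial, $H(r)=\int_{|y|\le r}d$ and $F(r)=\min\{1,\arcsin(r/4)/\gamma\}$. Then
\[
\mu^*(d)=\sup_{0<r\le1}H(r)/F(r).
\]
Moreover $F(r)\ge r^2$, and a constant density $d\equiv\kappa$ has $\mu^*=\kappa$.
\end{lemma}

\begin{proof}
The function $F$ is the distribution function of the distance $s$ of a $\nu$-random ray from $0$. Since $\arcsin(x)/x^2$ decreases on $(0,1/4]$, we have $F(r)\ge r^2$, with equality at $r=1$. Let $\mu_0$ be the supremum in the statement; we may assume $\mu_0>0$. Centered disks show that $\mu^*\ge\mu_0$.

Conversely, draw a ray from $\nu$. If $\mu_0F(s)<H(1)$, let $r$ be the largest radius with $H(r)\le\mu_0F(s)$. Then $r\ge s$, and we mark the point where the ray leaves the disk of radius $r$. As $F(s)$ is uniform on $[0,1]$ and $\nu$ is rotation invariant, the marked point has the sub-probability density $d/\mu_0$. It can lie in $E$ only if the ray meets $E$. Hence $\int_Ed\le\mu_0\nu(L(E))$.
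\end{proof}

\section{Rank of a single projection view}\label{sec:one}

\subsection{Rays and pixel corners}

Extend an image $h$ by zero. For each of the at most $2N^2$ corners $z$ of its pixels, define the mixed difference of the four adjacent values,
\[
c_z(h)=h_{\rm NE}-h_{\rm NW}-h_{\rm SE}+h_{\rm SW}.
\]
A nonzero image has $c_z(h)\ne0$ for at least two corners, as one sees from its lexicographically first and last nonzero pixels.

\begin{lemma}\label{lem:freeze}
Fix $\beta$ and a subspace $W\subset\RR^n$. There are matrices $\M_t\in\RR^{2N\times n}$, $t\in[-1,2]$, and numbers $\alpha_{z,l}\ne0$ such that $\rank\M_t|_W=\rank\A_{\beta,t}|_W$ for all but finitely many $t$, and
\begin{equation}\label{eq:jump}
\big((\M_t-\M_{t'})h\big)_l=\sum_{z:\ l+t<u_\beta(z)\le l+t'}\alpha_{z,l}\,c_z(h)\qquad(t<t').
\end{equation}
\end{lemma}

\begin{proof}
For a line $\theta\cdot y=s$ with unit normal $\theta$ and $\theta_1\theta_2\ne0$,
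\[
\theta_1\theta_2\int_{\theta\cdot y=s}h=\sum_zc_z(h)\,(\theta\cdot z-s)_+ .
\]
For one pixel this follows by integrating $\partial_1\partial_2(\theta\cdot y-s)_+$ over the pixel, and the general case follows by linearity. Let $r(z)$ be the distance from $z$ to the source, and put
\[
(\M_t(y)h)_l=\sum_{z:\ u_\beta(z)>l+t}r(z)\sin\Big(\frac\gamma N\big(u_\beta(z)-l-y\big)\Big)c_z(h).
\]
Apart from finitely many $t$, the matrix $\M_t(t)$ is $\A_{\beta,t}$ with its rows multiplied by nonzero numbers. As $t$ varies, only finitely many functions $y\mapsto\M_t(y)$ occur. Each is analytic, so its rank on $W$ is maximal for all but finitely many $y\in[-1,2]$. Choose $y_*$ outside these exceptional sets and different from all $u_\beta(z)-l$, and set $\M_t=\M_t(y_*)$.
\end{proof}

The next lemma shows that two corners are rarely crossed at nearly the same detector offset.

\begin{lemma}\label{lem:pairs}
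Let $z\ne z'$ be corners, $g(\beta)=u_\beta(z)-u_\beta(z')$ and $0<\tau\le1$. For uniform $\beta$,
\[
P(|g|\le\tau)\le\frac{C\tau}{|z-z'|},\qquad P(\dist(g,\ZZ)\le\tau)\le C\sqrt\tau .
\]
\end{lemma}

\begin{proof}
Put $D=|z-z'|\ge1$, $\zeta=z/2N$ and $\zeta'=z'/2N$, so that $|\zeta|,|\zeta'|\le0.26$. The source has distance $2N|\sin(\beta-\alpha)-b|$ from the line $zz'$, for some $\alpha$ and $|b|\le0.26$. Computing the area of the triangle formed by $z,z'$ and the source in two ways gives $|g|\ge cD|\sin(\beta-\alpha)-b|$. This proves the first bound.

Differentiation gives
\[
g'(\beta)=\frac N\gamma\,
\frac{\operatorname{Re}\big[(\zeta-\zeta')(e^{-\mathrm i\beta}-\bar\zeta-\bar\zeta'+\bar\zeta\bar\zeta'e^{\mathrm i\beta})\big]}
{|1-\zeta e^{-\mathrm i\beta}|^2\,|1-\zeta'e^{-\mathrm i\beta}|^2}.
\]
The numerator is $|\zeta-\zeta'|(a'\cos(\beta-\alpha')+b')$ with $0.93\le a'\le1.07$ and $|b'|\le0.52$. So $g'$ has two zeros, and $|g'|$ is comparable to $D$ times the distance to them. Discard the points within $\sqrt\tau$ of a zero. The rest splits into a bounded number of intervals for each dyadic $\rho$ between $\sqrt\tau/2$ and $\pi$, of length at most $\rho$, on which $|g'|\asymp D\rho$. On such an interval $g$ comes within $\tau$ of at most $C(1+D\rho^2)$ integers, each time on a set of length at most $C\tau/(D\rho)$. The sum over $\rho$ is at most $C\sqrt\tau$.
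\end{proof}

\subsection{Spread subspaces}

For a subspace $W$, let $Z(W)$ be the set of corners with $c_z|_W\ne0$. For $X\subset Z(W)$, let $\rk X$ be the rank of the functionals $c_z|_W$, $z\in X$. Note that $\rk Z(W)=\dim W$. We call $W$ \emph{$\eta$-spread} if $\rk X\ge\eta|X|$ for all $X\subset Z(W)$. The following is a form of Barthe's theorem \cite{Barthe}; we include the short proof.

\begin{lemma}\label{lem:barthe}
If $W$ is $\eta$-spread, there are unit vectors $v_z$, $z\in Z(W)$, with rank function $\rk$, such that $\sum_{z'}\langle v_z,v_{z'}\rangle^2\le2/\eta$ for every $z$.
\end{lemma}

\begin{proof}
By Edmonds' theorem \cite{Edmonds}, a nonnegative vector whose sum over each $X$ is at most $\rk X$ is a convex combination of indicator vectors of independent sets. Apply this to the constant vector $\eta$ and extend the independent sets to bases. This gives a convex combination $p$ of indicator vectors of bases with all $p_z\ge\eta$.

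Write the $c_z|_W$ as column vectors in some basis, and put $Q(s)=\sum_ze^{s_z}c_zc_z^T$. By the Cauchy--Binet formula, $\det Q(s)$ is at least a positive constant times $\max_B\exp(\sum_{z\in B}s_z)\ge e^{p\cdot s}$, where $B$ ranges over the bases. The smooth function $\log\det Q(s)-p\cdot s$ is therefore bounded below, and has a point where its gradient has norm at most $\eta/2$. There the vectors $w_z=e^{s_z/2}Q^{-1/2}c_z$ satisfy $\sum_zw_zw_z^T=\mathrm{Id}$. The gradient has entries $\|w_z\|^2-p_z$, so $\|w_z\|^2\ge\eta/2$. Take $v_z=w_z/\|w_z\|$.
\end{proof}

Let $\Gamma_Y$ be the Gram matrix of the $v_z$, $z\in Y$. Looking at its eigenvalues gives
\begin{equation}\label{eq:gram}
|Y|-\rk Y\le\|\Gamma_Y-\mathrm{Id}\|_F^2,\qquad |Y|^2\le\rk Y\cdot\|\Gamma_Y\|_F^2 .
\end{equation}

\subsection{Rank on large subspaces}\label{sec:large}

Fix $0<\delta<1$ and a power of two $a\le\delta^{12}$. A \emph{grid set} $\Omega$ is a union of dyadic squares of side $a$ in $[-2,2)^2$. A set $Z$ of corners is \emph{dense} in $\Omega$ if each of these squares contains $\tilde z$ for at least $\delta(aN/2)^2$ corners $z\in Z$. Let $L_\delta(\Omega)$ be the set of lines that meet $\Omega$ in length greater than $\delta$.

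In this subsection $\tau=N^{-9/10}$. A ray $u_\beta=u$ is \emph{occupied} by $Z$ if $u-\tau<u_\beta(z)\le u$ for some $z\in Z$.

\begin{lemma}\label{lem:occupied}
If $Z$ is dense in $\Omega$ and $N\ge N_0(\delta,a)$, the unoccupied rays in $L_\delta(\Omega)$ have $\nu$-measure at most $C\delta^2$.
\end{lemma}

\begin{proof}
Put $e_N=2/N$ and $w=\gamma\tau/N$. Discard corners until exactly $\lfloor\delta(a/e_N)^2\rfloor$ remain in each square of $\Omega$ and none elsewhere. Let $\lambda$ put mass $e_N^2$ at each remaining $\tilde z$, and set
\[
X(\theta,s)=w^{-1}\lambda\{y:\ s-w<\theta\cdot y\le s\}.
\]
With $\theta$ pointing towards increasing $u_\beta$, the function $X$ vanishes on unoccupied rays. Let $\mathcal R$ be the Radon transform. The Fourier slice theorem \cite{Natterer} gives
\[
\|X-\delta\mathcal R1_\Omega\|_{L^2}^2=2\int_{\RR^2}\big|\widehat\lambda(\xi)\,b(w|\xi|)-\delta\widehat{1_\Omega}(\xi)\big|^2\frac{d\xi}{|\xi|},
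\]
where $b$ is the Fourier transform of the indicator of a unit interval. Thus $b(0)=1$ and $|b(x)|\le\min\{1,1/|x|\}$.

For $|\xi|\le a^{-1/2}$, a comparison in each square bounds the difference in the integrand by $Ca|\xi|+o(1)$. This range contributes $C\sqrt a+o(1)$. For $|\xi|>a^{-1/2}$ we treat the two terms separately. The term $\widehat{1_\Omega}$ contributes at most $C\sqrt a$ by Plancherel's theorem. The function $|\widehat\lambda|^2$ has period $1/e_N$ in both variables, and its integral over a period cell is the total mass of $\lambda$, which is bounded. The central cell therefore contributes at most $C\sqrt a$. The other cells contribute at most
\[
C\sum_{j\in\ZZ^2\setminus\{0\}}\frac{e_N}{|j|}\min\Big\{1,\frac{e_N^2}{w^2|j|^2}\Big\}\le C\frac{e_N^2}w=O(N^{-1/10}).
\]
The squared norm is thus at most $C\delta^6$ for large $N$, uniformly in $Z$. On the rays in question $|X-\delta\mathcal R1_\Omega|>\delta^2$, and Chebyshev's inequality finishes the proof.
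\end{proof}

We say that a subspace $K$ \emph{fills} $\Omega$ if it contains a $\delta$-spread subspace $W$ with $Z(W)$ dense in $\Omega$. Let $G_\Omega(\beta,t)$ count the rays of the view $(\beta,t)$ that belong to $L_\delta(\Omega)$. The central estimate is that almost all of these rays contribute to the rank.

\begin{lemma}\label{lem:large}
If $K$ fills $\Omega$, $N\ge N_0(\delta,a)$, and $(\beta,t)$ is uniform on $[0,2\pi)\times[0,1]$, then
\[
\EE\big(G_\Omega(\beta,t)-\rank\A_{\beta,t}|_K\big)_+\le C\delta^2N .
\]
\end{lemma}

\begin{proof}
Take $W$ as in the definition and $Z=Z(W)$. Let $O(\beta,t)$ be the set of indices of occupied rays in the view. By Lemma~\ref{lem:occupied} it suffices to show that
\begin{equation}\label{eq:goal}
\EE\big(|O(\beta,t)|-\rank\A_{\beta,t}|_W\big)_+=o(N)
\end{equation}
uniformly in $W$.

Put $J=\lfloor N^{1/10}\rfloor$. Fix $\beta$ and $s_0\in[-1,1]$, and let $s_j=s_0+j\tau$. Let $Y$ be the set of $z\in Z$ with $u_\beta(z)\in\ZZ+(s_0,s_J]$. With the matrices of Lemma~\ref{lem:freeze}, let $\mathcal N_j$ be the space of vectors $w$ supported on $O(\beta,s_j)$ such that $w^T\M_{s_j}=0$ on $W$. We claim that
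\begin{equation}\label{eq:key}
\sum_{j=1}^J\dim\mathcal N_j\le2N+|Y|-\rk Y .
\end{equation}
Take $w_j\in\mathcal N_j$ for $1\le j\le J$. By \eqref{eq:jump}, on $W$ we have
\begin{equation}\label{eq:comb}
\Big(\sum_jw_j\Big)^T\M_{s_0}=\sum_jw_j^T(\M_{s_0}-\M_{s_j})=\sum_{z\in Y}f_zc_z .
\end{equation}
Here $f_z=\alpha_{z,l}\sum_{j\ge i}(w_j)_l$ if $u_\beta(z)\in l+(s_{i-1},s_i]$ with $-N\le l<N$, and $f_z=0$ otherwise.

The linear map $(w_1,\dots,w_J)\mapsto f$ is injective. Indeed, let $j$ be the last index with $w_j\ne0$, and let $(w_j)_l\ne0$. The ray $l$ is occupied at offset $s_j$, so some $z\in Z$ has $u_\beta(z)\in l+(s_{j-1},s_j]$. For this corner $f_z=\alpha_{z,l}(w_j)_l\ne0$. Next, the map $f\mapsto\sum f_zc_z|_W$ has a kernel of dimension $|Y|-\rk Y$. By \eqref{eq:comb}, the composition of the two maps takes values in a space of dimension at most $2N$. This proves \eqref{eq:key}.

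Now let $\beta$ and $s_0\in[-1,1]$ be independent and uniform. Two distinct corners can both lie in $Y$ only if $u_\beta(z)-u_\beta(z')$ is within $J\tau$ of an integer. Given $\beta$, a corner lies in $Y$ with probability $J\tau$. By Lemma~\ref{lem:pairs}, both do so with probability at most $C(J\tau)^{3/2}$. Lemma~\ref{lem:barthe} and \eqref{eq:gram} yield
\[
\EE(|Y|-\rk Y)\le C(J\tau)^{3/2}|Z|/\delta\le CN^{4/5}/\delta\le N .
\]
Almost surely $\dim\mathcal N_j\ge(|O(\beta,s_j)|-\rank\A_{\beta,s_j}|_W)_+$, and each $s_j$ has density $1/2$ on $[0,1]$. Taking expectations in \eqref{eq:key} bounds the left side of \eqref{eq:goal} by $6N/J$.
\end{proof}

\subsection{Rank on small subspaces}

Lemma~\ref{lem:large} will leave a kernel of dimension $o(n)$. To remove it we need a cruder estimate that holds in every dimension. Let $I=\frac12+[-\varepsilon/2,\varepsilon/2]$. A corner $z$ is \emph{exposed} at $\beta$ if $|u_\beta(z)-l-\frac12|\le\varepsilon/4$ for some $-N\le l<N$.

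\begin{lemma}\label{lem:small}
Let $\beta$ have a density bounded by $C_1$, and suppose that each corner $z\ne0$ is exposed with probability at least $c_1>0$. Let $t$ be independent of $\beta$ and uniform on $I$. Then every subspace $K$ of dimension $\Delta\ge1$ satisfies
\[
\EE\rank\A_{\beta,t}|_K\ge c\min\{\sqrt\Delta,\ \Delta N^{-2/3}\},
\]
where $c$ also depends on $c_1$ and $C_1$.
\end{lemma}

\begin{proof}
Put $b=\Delta/(2\log(1+2N^2))$ and choose a subspace $W\subset K$ that maximizes
\[
\dim W-b\log(1+|Z(W)|/\Delta).
\]
Comparison with $K$ gives $\dim W\ge\Delta/2$. Hence $Z=Z(W)$ has cardinality $\sigma\ge\max\{\Delta/2,2\}$. For $X\subset Z$, compare $W$ with its subspace on which $c_z=0$ for all $z\in X$. This gives
\[
\rk X\ge b\log\frac{\Delta+\sigma}{\Delta+\sigma-|X|}\ge\frac{b|X|}{3\sigma}.
\]
So $W$ is $\eta$-spread with $\eta=b/(3\sigma)$.

Let $\tau=c_2\min\{\sigma^{-1/2},N^{-1/2}\}$ with a small constant $c_2$; then $\tau<\varepsilon/4$. If $t+\tau\notin I$, put $Y=\emptyset$. Otherwise let $Y$ consist of those $z\in Z$ that are, for some $-N\le l<N$, the only corner of $Z$ with detector coordinate in the window $l+(t,t+\tau]$. By \eqref{eq:jump}, each $c_z|_W$ with $z\in Y$ is a multiple of a row of $(\M_t-\M_{t+\tau})|_W$. Subadditivity of the rank gives
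\[
\EE\rk Y\le2\,\EE\rank\A_{\beta,t}|_K .
\]
Given $\beta$, an exposed corner lies in a window with probability $\tau/\varepsilon$, and in that case $t+\tau\in I$. By Lemma~\ref{lem:pairs}, two corners share a window with probability at most $C\tau^2/|z-z'|$. Since the corners lie in a unit lattice, $\sum_{z'\in Z\setminus\{z\}}|z-z'|^{-1}\le C\sqrt\sigma$. For small $c_2$ we obtain
\[
\EE|Y|\ge c_1(\sigma-1)\tau/\varepsilon-C\tau^2\sigma^{3/2}\ge c\sigma\tau .
\]
As in the previous proof, Lemmas~\ref{lem:pairs} and~\ref{lem:barthe} give $\EE\|\Gamma_Y\|_F^2\le C\sigma\tau(1+\sqrt\tau/\eta)$. By \eqref{eq:gram} and the Cauchy--Schwarz inequality,
\[
\EE\rk Y\ge\frac{(\EE|Y|)^2}{\EE\|\Gamma_Y\|_F^2}\ge c\min\{\sigma\tau,\ b\sqrt\tau\}.
\]
Finally, $\sigma\tau\ge c\min\{\sqrt\Delta,\Delta N^{-1/2}\}$, and $\tau\ge c/N$ gives $b\sqrt\tau\ge c\Delta N^{-1/2}/\log N$.
\end{proof}

\section{Rank of the system matrix}\label{sec:all}

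A single view in \eqref{eq:views} is confined to a very short range of angles. We therefore reveal the views in an independent, uniformly random order. If at least $\delta V$ candidates remain, the conditional law of the next $(\beta,t)$ is at most $1/(\varepsilon^2\delta)$ times the uniform law on $[0,2\pi)\times[0,1]$.

\subsection{The asymptotic nullity}

For a deterministic set $\cV$ of view indices, let $\A_\cV$ be the corresponding part of $\A$. We keep $\delta$ and $a$ from Section~\ref{sec:large}.

\begin{lemma}\label{lem:approx}
Let $U\subset\RR^n$ be any fixed subspace and $N\ge N_0(\delta,a)$. With probability at least $1-\exp(-c\delta^2N)$ there is a grid set $\Omega$ such that
\[
\dim(U\cap\ker\A_\cV)\le\dim U(\Omega)-\sum_{i\in\cV}G_\Omega(\beta_i,t_i)+C\delta N^2 .
\]
\end{lemma}

\begin{proof}
For a grid set $\Omega$ put $U[\Omega]=\{h\in U:\ c_z(h)=0\text{ whenever }\tilde z\notin\Omega\}$. Then
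\begin{equation}\label{eq:convert}
\dim U[\Omega]\le\dim U(\Omega)+CN/a .
\end{equation}
To see this, let $h\in U[\Omega]$ vanish on the at most $CN/a$ pixels that touch a line of the dyadic grid. If $h$ were nonzero in a square outside $\Omega$, the lower left corner $z$ of its lexicographically first nonzero pixel in that square would have $c_z(h)\ne0$. So $h\in U(\Omega)$.

Fix $\Omega$. Let $K_0=U[\Omega]$, and let $K_j$ be the subspace of $K_0$ annihilated by the first $j$ revealed views of $\cV$. If $K_{j-1}$ fills $\Omega$ and the next view is $(\beta,t)$, put
\[
X_j=\big(G_\Omega(\beta,t)-\dim K_{j-1}+\dim K_j\big)_+ .
\]
Otherwise put $X_j=0$. We have $0\le X_j\le2N$. By Lemma~\ref{lem:large}, the conditional mean of $X_j$ is at most $C\delta N$, except in the last $\delta V$ steps. Azuma's inequality gives $\sum_jX_j\le C\delta N^2$ outside an event of probability $\exp(-c\delta^2N)$. The number of grid sets does not depend on $N$, so we may assume this bound for all of them.

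We now choose $\Omega$. Start from $W=U\cap\ker\A_\cV$. As long as possible, pick a nonempty $X\subset Z(W)$ such that either $\rk X<\delta|X|$, or $X$ is the entire part of $Z(W)$ in one grid square and $|X|<\delta(aN/2)^2$. Replace $W$ by its subspace on which $c_z=0$ for all $z\in X$. Each corner and each square is used at most once, so the dimension drops by at most $C\delta N^2$ in total.

The final $W$ is $\delta$-spread, and $Z(W)$ is dense in the union $\Omega$ of the squares that it meets. For this $\Omega$, every $K_j$ contains $W$ and hence fills $\Omega$. Therefore
\[
\dim W\le\dim K_{|\cV|}\le\dim U[\Omega]-\sum_{i\in\cV}G_\Omega(\beta_i,t_i)+\sum_jX_j ,
\]
and \eqref{eq:convert} completes the proof.
\end{proof}

The next lemma passes from lines with long chords to all lines that meet a set.

\begin{lemma}\label{lem:limit}
For $\mu'>0$, with $\Omega$ ranging over the Borel subsets of $[-2,2]^2$,
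\[
\limsup_{\delta\to0}\ \sup_\Omega\Big(\int_\Omega d-\mu'\nu(L_\delta(\Omega))\Big)\le\Psi_d(\mu').
\]
\end{lemma}

\begin{proof}
Take $\delta_j\to0$ and sets $\Omega_j$ that approach the left side. The Radon transform is compact on $L^2([-2,2]^2)$ \cite{Natterer}. Along a subsequence, $1_{\Omega_j}$ converges weakly to a Borel function $0\le\rho\le1$, and $\mathcal R1_{\Omega_j}\to\mathcal R\rho$ almost everywhere. Put $E_0=\{\rho>0\}\cap\DD$, and let $B$ be the set of lines that meet $E_0$ in length zero. Weak convergence and Fatou's lemma give
\[
\lim_j\int_{\Omega_j}d\le\int_{E_0}d,\qquad\liminf_j\nu(L_{\delta_j}(\Omega_j))\ge\nu(B^c).
\]
Let $E$ be a compact set of Lebesgue density points of $E_0$, and let $\ell$ be a line through $y\in E$. Consider the lines that pass within $r$ of $y$ and make an angle at most $r$ with $\ell$. In angle and offset coordinates they form a set of measure $\asymp r^2$ within distance $Cr$ of $\ell$. By Fubini's theorem in each direction, the fraction of them in $B$ tends to zero as $r\to0$. So $\ell$ is not a density point of $B$. It follows that $\nu(L(E)\cap B)=0$, and hence $\nu(L(E))\le\nu(B^c)$. Such sets $E$ exhaust $E_0$ in measure, which proves the lemma.
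\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Let $E\subset\DD$ be compact, with closed $r$-neighborhood $E_r$. Choose a finite union of dyadic squares with $E\subset\Omega\subset E_{r/2}$. For large $N$, only rays in the closed set $L(E_r)$ act on $U_N(\Omega)$. For every realization of $\A$ we get
\[
\dim(U_N\cap\ker\A)/n\ge\int_Ed-\mu\,\nu(L(E_r))-o(1).
\]
The sets $L(E_r)$ decrease to $L(E)$ as $r\to0$. This proves (b) and the lower bound in (a).

For the upper bound let $\cV$ consist of all indices, or of those not divisible by a fixed $q\ge2$. Put $\mu'=\lim2N|\cV|/n$. The rays of $\A_\cV$ equidistribute according to $\nu$. For a grid set $\Omega$, the set $L_\delta(\Omega)$ is open once the axis-parallel lines are removed. Hence $\sum_{i\in\cV}G_\Omega(\beta_i,t_i)\ge(\mu'\nu(L_\delta(\Omega))-o(1))n$. Combine this with \eqref{eq:density} and Lemmas~\ref{lem:approx} and~\ref{lem:limit}, taking $\delta$ small. For every $\delta'>0$ there is then $c'>0$ such that, for large $N$,
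\begin{equation}\label{eq:upper}
P\big(\dim(U_N\cap\ker\A_\cV)>(\Psi_d(\mu')+\delta')n\big)\le e^{-c'N}.
\end{equation}
With all indices in $\cV$ this gives (a).
\end{proof}

\subsection{Exact injectivity}

We reserve every $q$th view to remove the last part of the kernel. These views must expose all corners, including those near the center of rotation.

\begin{lemma}\label{lem:exposed}
Fix $q$ and let $i$ be uniform among the multiples of $q$ in $\{0,\dots,V-1\}$. There is $c_0>0$ such that, for large $N$, every corner $z\ne0$ is exposed at $\beta_i$ with probability at least $c_0$.
\end{lemma}

\begin{proof}
Otherwise the probability tends to zero along a sequence of sizes $N$ and corners $z$. Passing to a subsequence, either $z$ is fixed or $|z|\to\infty$. Write $\psi=\beta-\arg z$.

If $z$ is fixed, then $u_\beta(z)\to|z|\sin\psi/(2\gamma)$ uniformly in $\beta$. The amplitude exceeds $1$ because $|z|\ge1/\sqrt2$. So $z$ is exposed on a fixed arc of angles, a contradiction.

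Suppose $|z|\to\infty$ and put $\varrho=|z|/2N\le0.26$. On the arc $\gamma\le\psi\le2\gamma$ we have $0<\varphi_\beta(z)\le\varrho\psi/(1-\varrho)<\gamma$, so $z$ lies in the fan. Moreover
\[
\partial_\beta^2\varphi_\beta(z)=-\frac{\varrho(1-\varrho^2)\sin\psi}{|1-\varrho e^{-\mathrm i\psi}|^4}.
\]
Fix $\xi\in[-\varepsilon/2,\varepsilon/2]$ and let $f(j)$ be $u_\beta(z)$ at $\beta=2\pi(qj+\xi)/V$. The arc corresponds to at most two intervals of $j$, of total length $\asymp N$, on which $|f''|\asymp|z|/N^2$. Van der Corput's estimate \cite[Theorem 2.2]{GK} bounds an exponential sum of length $M$, whose phase has second derivative $\asymp\lambda$ in modulus, by $C(M\lambda^{1/2}+\lambda^{-1/2})$. For each fixed integer $b\ne0$ it gives
\[
\sum_je^{2\pi\mathrm ibf(j)}=O(|z|^{1/2}+N|z|^{-1/2})=o(N),
\]
uniformly in $\xi$. By Weyl's criterion, $z$ is exposed for a fraction $\varepsilon/2+o(1)$ of the indices on the arc. The $\xi_i$ have a common law, so averaging over $\xi$ gives a contradiction again.
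\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Choose $q\ge2$ with $\mu'=(1-1/q)\mu>\mu^*(d)$, and let $\cV$ consist of the indices not divisible by $q$. Constants may now depend on $q$. Fix an image $g$ and a small $\delta'>0$. Since $\Psi_d(\mu')=0$, by \eqref{eq:upper} the space $(U_N+\RR g)\cap\ker\A_\cV$ has dimension $\Delta_0\le\delta'n+1$, except with probability $e^{-c'N}$.

Condition on such a realization of $\A_\cV$. Reveal $T=\lfloor c_0V/(2q)\rfloor$ of the reserved views in random order, and let $\Delta_j$ be the dimension of the kernel after $j$ of them. At each step the next angle has a bounded conditional density. By Lemma~\ref{lem:exposed} and the choice of $T$, it exposes each corner $z\ne0$ with probability at least $c_0/2$. So Lemma~\ref{lem:small} applies, with a lower bound $f(\Delta)=c\min\{\sqrt\Delta,\Delta N^{-2/3}\}$ that does not depend on $\delta'$.

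Put $X_j=(\Delta_{j-1}-\Delta_j)/f(\Delta_{j-1})$ if $\Delta_{j-1}>0$, and $X_j=1$ otherwise. The conditional mean of $X_j$ is at least $1$. Since $\Delta_{j-1}-\Delta_j\le\min\{\Delta_{j-1},2N\}$, we have $0\le X_j\le CN^{2/3}$. Take $\lambda=1/(2CN^{2/3})$. The inequality $e^{-x}\le1-3x/4$ on $[0,1/2]$ bounds the conditional mean of $e^{-\lambda X_j}$ by $e^{-3\lambda/4}$. Hence
\[
P\Big(\sum_{j\le T}X_j\le T/2\Big)\le e^{-\lambda T/4}\le\exp(-cN^{1/3}).
\]
On the other hand $f$ is increasing, so $\Delta_T>0$ implies
\[
\sum_{j\le T}X_j\le\sum_{\Delta=1}^{\Delta_0}\frac1{f(\Delta)}\le C\big(\sqrt{\delta'}\,N+N^{2/3}\log N\big)<T/2
\]
for small $\delta'$ and large $N$. Thus $\A$ is injective on $U_N+\RR g$ except with probability $\exp(-cN^{1/3})$, uniformly in $g$. A union bound over $g=0$ and the prescribed images finishes the proof.
\end{proof}

\section{Phase transitions for the image classes}\label{sec:classes}

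Random images are taken independent of $\A$. For them we only require \eqref{eq:density} in probability, with a deterministic $d$. The high-probability conclusions of Theorem~\ref{thm:main} then follow by passing to almost surely convergent subsequences and conditioning on the image. A \emph{decoder} is a measurable function of $\A$ and the data $\A x$.

\subsection{Full sampling}

\begin{corollary}\label{cor:full}
The ratio $\rank\A/n$ tends to $\min\{\mu,1\}$ in probability. If $\mu>1$, then $\A$ has full column rank with high probability.
\end{corollary}

\begin{proof}
The space $\RR^n$ has density $1$. Lemma~\ref{lem:radial} gives $\mu^*=1$, that is, $\int_E1\le\nu(L(E))$ with equality for $E=\DD$. Hence $\Psi_1(\mu)=(1-\mu)_+$.
\end{proof}

Full sampling thus requires $(\pi/8+o(1))N$ views, and $\mu$ agrees asymptotically with the relative sampling used in \cite{JKL}. For $N=64$ one has $\pi N/8\approx25.1$, and the value computed there for the unperturbed scanner is $26$.

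\subsection{Sparse images}

\begin{corollary}\label{cor:sparse}
Suppose that the L1 subspaces of $x$ have density $d$ and that, given the support, the nonzero values have an absolutely continuous joint law. If $\mu>\mu^*(d)$, then with high probability $x$ is the unique sparsest solution of $\A y=\A x$. If $\mu<\mu^*(d)$, every decoder fails with high probability, even if it knows the support.
\end{corollary}

\begin{proof}
Let $U$ be the subspace of $x$. For $\mu>\mu^*(d)$ we may assume that $\A$ is injective on $U+\RR e_p$ for every pixel $p$. There are finitely many coordinate subspaces $U'$, so almost surely $\A x\in\A U'$ holds only when $\A U\subset\A U'$. If in addition $\dim U'\le\dim U$, then $\A U'=\A U$. For $e_p\in U'$ this gives $\A e_p\in\A U$, and injectivity forces $e_p\in U$. So every solution at most as large in support as $x$ lies in $U$, and therefore equals $x$.

For $\mu<\mu^*(d)$ we may assume $U\cap\ker\A\ne\{0\}$. A decoder recovers at most one point in each coset of this kernel, and hence a null subset of $U$.
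\end{proof}

The \textbf{spikes} and \textbf{signed-spikes} classes of \cite{JKL} have uniformly random supports of size $k$. If $k/n\to\kappa$, their density is the constant $\kappa$, and the threshold is $\mu=\kappa$. This is the same as for Gaussian measurements.

Sparsity alone does not determine the threshold. If the $k$ pixels form a centered disk, Lemma~\ref{lem:radial} gives $\mu^*=\kappa/F(\sqrt\kappa)$, which is asymptotic to $4\gamma\sqrt\kappa$ as $\kappa\to0$. For $\kappa=0.1$ and the fan angle of \cite{JKL} it is about $0.31$.

\subsection{Piecewise constant images}

Call a region \emph{large} if it has more than $N^{1/5}$ pixels. A partition of the pixels into regions is \emph{admissible} if no two large regions share an edge.

\begin{corollary}\label{cor:regions}
Suppose that the ATV subspaces of $x$ have density $d$ and that the partition is admissible with high probability. Suppose also that, given the partition, the values on the regions have an absolutely continuous joint law. If $\mu>\mu^*(d)$, a decoder that does not know the partition recovers $x$ with high probability. If $\mu<\mu^*(d)$, every decoder fails with high probability.
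\end{corollary}

\begin{proof}
The second statement is proved as in Corollary~\ref{cor:sparse}. For the first, let $\mathcal G$ consist of the indicator vectors of connected sets of at most $N^{1/5}$ pixels. At most $16^s$ connected sets of size $s$ contain a given pixel, so $|\mathcal G|\le\exp(N^{1/4})$.

The decoder considers all admissible partitions whose space $U'$ contains a solution for the data, and for which $\A$ is injective on $U'+\RR g$ for every $g\in\mathcal G$. It selects one with the fewest regions and returns that solution. By Theorem~\ref{thm:main}(c), the true space $U$ is a candidate with high probability. As in Corollary~\ref{cor:sparse}, the selected space then almost surely satisfies $\A U'=\A U$. For $g\in\mathcal G$, injectivity gives
\[
g\in U\iff\A g\in\A U\iff g\in U' .
\]
The regions that are not large are the minimal sets whose indicators lie in $\mathcal G\cap U$. By admissibility, the large ones are the connected components of the remaining pixels. Hence $U'=U$, and the decoder returns $x$.
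\end{proof}

In the \textbf{truncated-uniform} class of \cite{JKL} the pixels are independent. Each of $39$ gray values has probability $\omega\le1/40$, and a background value has the remaining probability. Fix $\omega$, draw such an image on all of $\ZZ^2$, and let $R_0$ be the ATV or ITV region of the origin. Put $\chi=\EE(1/|R_0|)$, the mean number of regions per pixel, with the corresponding subscript.

\begin{corollary}\label{cor:tv}
For truncated-uniform images, the rank condition of the ATV test holds with high probability if $\mu>\chi_{\rm ATV}$, and fails with high probability if $\mu<\chi_{\rm ATV}$. The same is true for the ITV test with $\chi_{\rm ITV}$. If the values on the ATV regions are redrawn from an absolutely continuous joint law, then $\chi_{\rm ATV}$ is the recovery threshold of Corollary~\ref{cor:regions}.
\end{corollary}

\begin{proof}
Replace the weight $1/|R|$ of Section~\ref{sec:dens} by zero when $|R|>s$. This changes it by at most $1/s$ and makes it depend on boundedly many pixels. The law of large numbers then shows that the density is the constant $\chi$, and Lemma~\ref{lem:radial} gives $\mu^*=\chi$. An ATV region of at least $s$ pixels with a non-background value exists with probability at most $39n(16/40)^s$. Adjacent ATV regions have different values, so the partition is admissible with high probability.
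\end{proof}

For this class the limiting number of jumps per pixel is $\kappa=78\omega(2-40\omega)$, while $\chi_{\rm ATV}=39\omega+O(\omega^2)$. So the optimal threshold is asymptotic to $\kappa/4$ as $\omega\to0$. Minimizing the number of jumps, which is the problem that ATV relaxes, does not attain it.

\begin{corollary}
Let $2\mu<\kappa\le2$. With high probability, no image with at least $\kappa n$ nonzero finite differences minimizes their number among the solutions for its own data.
\end{corollary}

\begin{proof}
Let $U_N$ consist of the images supported on the annulus $|\tilde z|^2\ge1-\mu$. Its density $d$ has $H(r)=(r^2-1+\mu)_+\le\mu r^2\le\mu F(r)$, so $\Psi_d(\mu)=0$. By Theorem~\ref{thm:main}(a), $\A$ has rank $m-o(n)$ on $U_N$ with high probability. The columns of the annulus and of $o(n)$ further pixels then span the range of $\A$. Every consistent data vector thus has a solution supported on these pixels, and this solution has at most $2\mu n+o(n)$ nonzero differences.
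\end{proof}

\section{Conclusion}\label{sec:concl}

For a fan-beam scanner with arbitrarily small relative perturbations of its views, the rank of the system matrix on an image subspace with a density is determined, to leading order, by counting rays and unknowns in parts of the image. The same count gives the threshold for exact injectivity. This locates the transition of the rank conditions in all three uniqueness tests of \cite{JKL} and supports their reference point for full sampling. It also gives the optimal noise-free sampling rates against which convex methods can be compared.

The results are asymptotic and algebraic. They give no lower bound on singular values, and they do not cover the unperturbed scanner or images chosen after the perturbation is known. For L1 and ATV the rank condition is necessary for uniqueness \cite{JKL}, so $\mu^*(d)$ is a lower bound for their phase transitions. Above $\mu^*(d)$, success is decided with high probability by the dual certificate alone, which we have not analyzed. Natural next steps are the case $\varepsilon=0$ and a stable version of Theorem~\ref{thm:main}.

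\end{document}
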